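\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\def\real{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newtheorem{THEO}{Theorem}
\newtheorem{DEFI}{Definition}
\newtheorem{LEMMA}{Lemma}
\newtheorem{COROLLARY}{Corollary}

\begin{document}

\title{\LARGE\bf Recovery of Overlapping Pulse Streams from a\\ Near-Optimal Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\em pulse stream} is the convolution $z=x*h\in\real^N$ of an $S$-sparse spike stream with an unknown $F$-sparse impulse response. It can have $SF$ nonzero entries but has only about $S+F$ degrees of freedom. For general pulse streams, whose pulses may overlap or interleave, known recovery methods need either about $SF$ linear measurements or an exponential search. In this paper, we avoid both costs. We make three contributions. First, we prove a sampling theorem for arbitrary bounded matrices: a product $H^T\mu$ can be approximated from a sparse union of small blocks of $H$ and a few samples of $\mu$. Second, we use it to recover pulse streams from $(S+F)\poly(\log N/\eps)$ nonadaptive measurements. For every nonnegative stream, however its pulses overlap, and for every signed stream without cancellation, the $\ell_1$ error is at most $\eps\|z\|_1$ plus $2+\eps$ times the noise. Other streams incur one explicit extra term. For fixed $\eps$, decoding takes quasi-polynomial time when both supports are arbitrary, and polynomial time for short pulses of bounded peak-to-average ratio. Third, we recover $z$ exactly, in polynomial time, from $(S+F)\poly(\log N)$ noiseless measurements, for every impulse response and all amplitudes, provided the spike locations are in general position.
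\end{abstract}

\section{Introduction}
\label{sec:intro}

A compressive acquisition system has to meet two demands. It should take about as many measurements as the signal has degrees of freedom, and it should come with a tractable algorithm that turns the measurements back into the signal. For sparse signals, Compressive Sensing (CS) meets both~\cite{donoho,crt}. For richer models the first demand can usually be met by a covering argument, and the difficulty lies in the second.

Pulse streams are a basic example. A star field, a neural recording and the output of a multipath channel all have the form $z=x*h$, where $x$ has $S$ spikes and the unknown impulse response $h$ has $F$ taps. Treated as a sparse vector, $z$ costs about $SF$ measurements. Hegde and Baraniuk~\cite{hb} introduced this model into CS and gave a bound of $O((S+F)\log N)$ measurements for embedding it stably. Their algorithms, however, require contiguous pulses that are separated in time. One searches over all spike supports, and the other has no recovery guarantee. They left open how to treat overlapping pulses and arbitrary impulse responses.

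Can a general pulse stream be decoded from about $S+F$ measurements without an exponential search? The obstacle is that we cannot isolate a pulse. No interval need contain a clean copy of $h$. Also, although $z$ is a linear image of the rank-one matrix $xh^T$, we do not know which entries of $z$ come from a common row or column.

In this paper, we answer the question affirmatively. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is a random matrix $\Phi$ with $(S+F)\poly(\log N/\eps)$ rows and a decoder that maps $\Phi(z+e)$ to an estimate with
\begin{equation}
\|z-\widehat z\|_1\le \eps\|z\|_1+(2+\eps)\|e\|_1 .
\label{eq:intro}
\end{equation}
This holds for all nonnegative $x$ and $h$, and for all signed ones whose pulses do not cancel. We assume no separation, incoherence, invertibility or randomness of the signal. For fixed $\eps$ the decoder takes time $N^{O(\log^2N)}$ in general. It takes polynomial time when $h$ is a short pulse of bounded peak-to-average ratio, whatever the overlap. A second recovery result (Theorem~\ref{thm:exact}) gives exact recovery in polynomial time for an arbitrary impulse response, when the spike locations are in general position.

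Both results rest on one idea. We hash positions by a nearly additive map and measure $z$ on a few hash classes. This exposes many small blocks of the matrix $(z_{a+b})_{a,b}$, and the blocks are linked in a graph of logarithmic diameter. We guess a few spikes in one block and carry the guess to all the others. A sampling theorem (Theorem~\ref{thm:samp}) shows that errors only add up along the way, so a polylogarithmic block size suffices.

Section~\ref{sec:back} collects the standard tools that we use, and Section~\ref{sec:model} defines the signal models. Section~\ref{sec:samp} constructs the measurements and states the sampling theorem. Section~\ref{sec:rec} gives the recovery results. Section~\ref{sec:conc} discusses their limits and the related literature. The longer proofs are in the appendices.

\section{Background on Compressive Sensing}
\label{sec:back}

\subsection{Conventions}

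Signals are indexed by $\{0,\dots,N-1\}$, with $N\ge4$ and $S,F\le N$. Unless stated otherwise, indices are read modulo $N$ and $*$ is circular convolution. We write $\|y\|_0$ for the number of nonzeros of $y$, and $\clip(r)=\max(-1,\min(1,r))$. Running time counts arithmetic operations on real numbers. Our guarantees are of the ``for each'' type: the signal and the noise are arbitrary but fixed before $\Phi$ is drawn.

\subsection{Three standard sketches}

Our matrices are assembled from the following components. Each is decoded in polynomial time.
\begin{enumerate}
\item {\em Point queries}~\cite{ccf,cm}. There is a random matrix with $O(k\log(n/\beta))$ rows from which, for any fixed $y\in\real^n$, all entries of $y$ can be estimated within $\|y\|_1/k$ with probability $1-\beta$.
\item {\em Norm estimation}~\cite{indyk}. From $O(\eps^{-2}\log(1/\beta))$ measurements with i.i.d.\ Cauchy entries, $\|y\|_1$ can be estimated within a factor $1\pm\eps$ with probability $1-\beta$.
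\item {\em Prony's method}~\cite{bt}. Any $k$-sparse vector can be recovered exactly from $2k$ rows of a Vandermonde matrix.
\end{enumerate}
By linearity, each can be applied to $y-y'$ for any $y'$ known to the decoder. For the first two, $y'$ must be independent of that sketch.

\section{Signal Models for Pulse Streams}
\label{sec:model}

\subsection{General model}

We add to the model of~\cite{hb} two parameters that govern the running time.
\begin{DEFI}
Let $\Omega\subseteq\{0,\dots,N-1\}$ and $1\le\kappa\le N$. The model $\M(S,F,\Omega,\kappa)$ consists of the pairs $(x,h)$ with
$$
\|x\|_0\le S,\qquad 0<\|h\|_0\le F,\qquad \supp h\subseteq\Omega,\qquad \|h\|_\infty\le\kappa\,\|h\|_1/|\Omega| .
$$
\end{DEFI}
With $\Omega=\{0,\dots,N-1\}$ and $\kappa=N$ the last two conditions are vacuous, and we obtain {\em all} pulse streams. With $\Omega=\{0,\dots,F-1\}$ we obtain short pulses of peak-to-average ratio at most $\kappa$, placed anywhere and overlapping in any way. The model is empty unless $|\Omega|\le\kappa F$, so we assume this inequality.

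Overlapping pulses of opposite signs can erase each other. Let $z=x*h$, let $m=|x|*|h|$, and let $v=z+e$ be the noisy signal. Define the {\em erased mass}
\begin{equation}
\chi_\eps=\sum_{t\in E_\eps}\big(m_t-|z_t|\big),\qquad
E_\eps=\Big\{t:\ |v_t|<\eps\max_{a+b=t}|x_ah_b|\Big\}.
\label{eq:chi}
\end{equation}
It counts cancellation only at positions where the signal has almost vanished, and it is nondecreasing in $\eps$.

We call a stream {\em cancellation-free} if $|z|=m$. Then $\chi_\eps=0$ and $\|z\|_1=\|x\|_1\|h\|_1$. This covers all nonnegative streams. It also covers all signed streams whose pulses have disjoint supports, however they interleave.

The erased mass is small for generic amplitudes as well. Fix $x^0$, $h$ and $e$, and obtain $x$ by multiplying the entries of $x^0$ by independent uniform variables on $[1,2]$. Given all multipliers but that of the largest term at $t$, the value $v_t$ is uniform on an interval of length $\max_{a+b=t}|x^0_ah_b|$. Hence $\Pr(t\in E_\eps)\le4\eps$ and $\mathbb{E}\chi_\eps\le8\eps\|x^0\|_1\|h\|_1$.

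\subsection{Special case: Spikes in general position}

For exact recovery we restrict the spike locations. Here the supports $A=\supp x$ and $B=\supp h$ lie in $[0,N/2)$, and arithmetic is over $\Z$.
\begin{DEFI}
\label{def:gen}
The spikes are in {\em general position} if the set $B-B$ and the sets $(a-a')+B-B$, for ordered pairs of distinct $a,a'\in A$, are pairwise disjoint.
\end{DEFI}
A violation places a nontrivial combination $a_1-a_2-a_3+a_4$ in $B+B-B-B$. So for {\em every} $h$, a set of $S$ independent uniform locations is in general position with probability at least $1-2(SF)^4/N$.

\section{Sampling Theorems for Pulse Streams}
\label{sec:samp}

\subsection{Labels, cells and windows}

Fix an accuracy $0<\tau\le1/2$, and let $Q=2^\ell$ be the least power of two with $Q\ge(S+F)/\tau$. Draw $\lambda$ uniformly from $[0,1)$ and hash integers by $\phi(a)=\lfloor Q\lambda a\rfloor \bmod Q$. Then, modulo $Q$,
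\begin{equation}
\phi(a+b)-\phi(a)-\phi(b)\in\{0,1\},\qquad
\Pr\big(\phi(a)-\phi(a')=r\big)\le 2/Q\quad(a\ne a').
\label{eq:hash}
\end{equation}

We will cut each spike into pieces of mass at most $1/Q$. A {\em row label} is a triple $(a,\sigma,j)$ with $0\le a<N$, $\sigma=\pm1$ and $1\le j\le Q$. It stands for the $j$th piece of a spike at $a$ with sign $\sigma$, and it belongs to the {\em cell} $\phi(a)+j\in\Z_Q$. {\em Column labels} $(b,\sigma,j)$ are defined in the same way, with the further restrictions $b\in\Omega$ and $j\le\lceil Q\kappa/|\Omega|\rceil$. Every cell also has one null row label and one null column label. A cell thus has $2N+1$ row labels. If cell $s$ has $n_s$ column labels, then
\begin{equation}
\frac1Q\sum_s n_s\le 1+2\kappa+\frac{2|\Omega|}{Q}\le5\kappa .
\label{eq:ns}
\end{equation}

A {\em row strategy} $\mu$ is a probability vector on the row labels that gives mass $1/Q$ to each cell. Column strategies are defined likewise. For a vector $g$ indexed by either kind of label, put
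$$
\|g\|_\star=\frac1Q\sum_{s\in\Z_Q}\ \max_{\alpha\text{ in cell }s}|g_\alpha| .
$$
Then $|\langle\mu,g\rangle|\le\|g\|_\star\le\|g\|_\infty$ for every strategy $\mu$.

Next draw independent uniform offsets $s_1,\dots,s_R\in\Z_Q$. For $u\in\Z_Q$, the {\em window} $W_u$ is the list of cells $u+s_1,\dots,u+s_R$. It carries the seminorm
$$
\|g\|_{[u]}=\frac1R\sum_{i=1}^R\ \max_{\alpha\text{ in cell }u+s_i}|g_\alpha| .
$$
A row label and a column label form a {\em visible pair} if the sum of their cells lies in
$$
\mathcal{C}=\{s_i+s_{i'}+r:\ 1\le i,i'\le R,\ \ r\in\{0,1,2,4,\dots,Q/2\}\}.
$$
In particular, the whole block $W_u\times W_{u'}$ is visible when $u+u'$ is zero or a power of two. Yet at most a fraction $R^2(\ell+1)/Q$ of all pairs of cells is visible.

\subsection{The measurements}

The next lemma lets us read the signal at all visible pairs. The precision is proportional to the amplitudes that the labels represent.
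\begin{LEMMA}
\label{lem:read}
Let $0<\zeta,\beta<1$. There is a random matrix with $Q\poly(R,\ell,\log N,1/\zeta,1/\beta)$ rows with the following property. Fix $\lambda$ and a signal with $\|v\|_1\le1$. With probability $1-\beta$ over the offsets and the matrix, the measurements determine $v_{a+b}$ within $\zeta jj'/Q^2$, in polynomial time, for every visible pair $(a,\sigma,j)$, $(b,\sigma',j')$.
\end{LEMMA}
\begin{IEEEproof}
For $\rho\in\Z_Q$ and $0\le t<2N$, let $d_\rho(t)\in\{1,\dots,Q\}$ be congruent to $\rho-\phi(t)$. Define $v^\rho\in\real^{2N}$ by $v^\rho_t=v_{t\bmod N}/d_\rho(t)$. The average of $\|v^\rho\|_1$ over all $\rho$ is at most $2(\ell+1)/Q$. Each sum $s_i+s_{i'}+r$ takes any given value with probability at most $2/Q$. By Markov's inequality, with probability $1-\beta/2$ we have $\|v^\rho\|_1\le P/Q$ for all $\rho\in\mathcal C$, where $P=8R^2(\ell+1)^2/\beta$.

For each $\rho\in\mathcal C$, apply a point-query sketch to $v^\rho$ with $k=\lceil2PQ/\zeta\rceil$ and failure probability $\beta/(2|\mathcal C|)$. This gives every entry within $\zeta/(2Q^2)$. If the cells of a visible pair sum to $\rho$, then (\ref{eq:hash}) gives $d_\rho(a+b)\le j+j'\le2jj'$. Multiplying the estimate of $v^\rho_{a+b}$ by $d_\rho(a+b)$ proves the claim.
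\end{IEEEproof}

\subsection{Transport between windows}

Let $H$ be any bounded matrix indexed by row and column labels. We want to compute $H^T\mu$ for a row strategy $\mu$. We know only the visible entries of $H$, approximately. We know $\mu$ only through an approximation $\widetilde p$ to its restriction to the first window,
$$
\mu^{(0)}=\frac QR\sum_{i=1}^R\mu|_{\text{cell }s_i}.
$$

Let $K_u$ be the set of signed vectors on the row labels whose $\ell_1$ norm on each cell $s$ is at most $|\{i:u+s_i=s\}|/R$. Note that $\mu^{(0)}\in K_0$. For $0<u<Q$, let $u^-$ be $u$ with its leading binary digit removed. The row windows $W_u$ and $W_{u^-}$ both see the column window $W_{-u^-}$. Algorithm~\ref{alg:transport} uses it to replace a vector on one row window by a vector on the other with nearly the same image under $H^T$.

\begin{algorithm}[!t]
\caption{Transport}
\label{alg:transport}
Inputs: estimates $\widehat H$ of the visible entries, probability vector $\widetilde p$ on the row labels of $W_0$\\
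Output: vector $g$ indexed by all column labels
\begin{enumerate}
\item Find $p_0\in K_0$ that minimizes $\|\widehat H^T(p_0-\widetilde p)\|_{[0]}$ to within $\eta$.
\item For $u=1,\dots,Q-1$, find $p_u\in K_u$ that minimizes $\|\widehat H^T(p_u-p_{u^-})\|_{[-u^-]}$ to within $\eta$.
\item For each column label $\alpha$, in cell $s$, return $g_\alpha=\frac1R\sum_{i=1}^R(\widehat H^Tp_{s_i-s})_\alpha$.
\end{enumerate}
\end{algorithm}

The algorithm solves $Q$ linear programs and uses only visible entries.
\begin{THEO}
\label{thm:samp}
Fix a matrix $H$ with entries in $[-1,1]$ and at most $n$ rows and $n$ columns, and fix a row strategy $\mu$. Let $0<\eta,\beta<1$ and $R\ge C\eta^{-4}\log^2(2n/\beta)$, where $C$ is an absolute constant. With probability $1-\beta$ over the offsets, the following holds. For every $\widehat H$ with entries in $[-1,1]$ that is within $\eta$ of $H$ on the visible pairs, and every $\widetilde p$, Algorithm~\ref{alg:transport} returns $g$ with $\|g\|_\infty\le1$ and
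$$
\|g-H^T\mu\|_\star\le2\,\|H^T(\widetilde p-\mu^{(0)})\|_\star+24\ell\eta .
$$
The same statement holds with rows and columns exchanged.
\end{THEO}

Appendix~\ref{app:samp} contains the proof. The essential feature is that the error is linear in the depth $\ell$. If each step doubled the error, we would need $\eta<1/Q$, and the saving in measurements would be lost.

\section{Recovery of Pulse Streams}
\label{sec:rec}

\subsection{Alternating multiplicative updates}

Put $\Lambda=\lceil400/\tau\rceil$. A strategy $\mu$ represents the signal
$$
X(\mu)_a=\Lambda\sum_{\sigma,j}\sigma\,\mu_{(a,\sigma,j)} .
$$
The decoder maintains a row strategy $\mu$, a column strategy $\nu$ and the estimate $\widetilde z=X(\mu)*X(\nu)$. A smoothed sign of the residual is
$$
w_t=\clip\Big(\frac{v_t-\widetilde z_t}{\tau|v_t|}\Big)\ \text{ if }v_t\neq0,\qquad w_t=-\sign\widetilde z_t\ \text{ if }v_t=0 .
$$
We cannot read $w_t$ where $v_t$ is below the available precision, so there we assume the least favorable value. For labels $\alpha=(a,\sigma,j)$ and $\alpha'=(b,\sigma',j')$, define the {\em test matrix}
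\begin{equation}
H_{\alpha\alpha'}=\min\Big\{\sigma\sigma'w_{a+b},\ \clip\Big(\frac{|v_{a+b}|}{\theta}-2\Big)\Big\},\qquad
\theta=\frac{\tau jj'}{12Q^2}.
\label{eq:H}
\end{equation}
Entries that involve a null label are zero.

We will show that a poor estimate can be improved in one of two ways. Either we reweight $\mu$ in the direction $H\nu$, or we reweight $\nu$ in the direction $H^T\mu^*$, where $\mu^*$ represents the true spikes. Theorem~\ref{thm:samp} gives the first direction outright. It gives the second once we guess $k$ labels of $\mu^*$. Algorithm~\ref{alg:main} tries all such guesses, with the parameters
\begin{gather*}
\tau=\frac{\eps^2}{64},\qquad\delta=\frac{\tau}{8\Lambda^2},\qquad\eta=\frac{\delta}{48\ell},\qquad\zeta=\frac{\eta\tau^2}{24},\qquad k=\Big\lceil\frac{32\ln(10\kappa)}{\delta^2}\Big\rceil,\\
J_1=\Big\lfloor\frac{\ln(2N+1)}{\delta^2}\Big\rfloor+1,\qquad J_2=\Big\lfloor\frac{\ln(5\kappa)}{\delta^2}\Big\rfloor+1,\qquad\beta=\frac1{100(J_1+J_2)} .
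\end{gather*}
We take the least $R$ allowed by Theorem~\ref{thm:samp} for $n=Q(2N+1)$. The matrix $\Phi$ consists of two Cauchy sketches and $J_1+J_2$ blocks from Lemma~\ref{lem:read}. The blocks share $\lambda$ and are otherwise independent; in particular, each has its own offsets.

\begin{algorithm}[!t]
\caption{Recovery of a general pulse stream}
\label{alg:main}
Inputs: $\Phi$, measurements $\Phi v$, parameters $S,F,\Omega,\kappa,\eps$\\
Output: estimate $\widehat z$
\begin{enumerate}
\item Use the first Cauchy sketch to find $\gamma\in[\|v\|_1,2\|v\|_1]$. If $\gamma=0$, return $0$. Otherwise rescale $v$ by $\eps/(2\gamma)$.
\item Start with $\mu$ and $\nu$ uniform within each cell. Explore every sequence of at most $J_1$ row steps and at most $J_2$ column steps. The $i$th step of a sequence estimates the visible entries of the current test matrix from the $i$th block of $\Phi$.
\begin{itemize}
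\item {\em Row step.} Run Algorithm~\ref{alg:transport} with rows and columns exchanged and input $\nu^{(0)}$. Multiply $\mu$ entrywise by $1+\delta g$, and renormalize each cell.
\item {\em Column step.} Choose any $k$ row labels of $W_0$, with repetition. Run Algorithm~\ref{alg:transport} with their empirical distribution as input. Multiply $\nu$ entrywise by $1+\delta g$, and renormalize each cell.
\end{itemize}
\item List the zero vector and every estimate $\widetilde z$ encountered. Use the second Cauchy sketch to select one whose $\ell_1$ distance to $v$ is within a factor $1+\eps/2$ of the smallest. Undo the scaling and return it.
\end{enumerate}
\end{algorithm}

\begin{THEO}
\label{thm:main}
Let $0<\eps\le1/2$. There is a random matrix $\Phi$ with
$$
M=(S+F)\poly(\log N/\eps)
$$
rows, and a decoder that runs in time $N^{\poly(1/\eps)\log^2(2\kappa)}$, with the following property. Let $(x,h)\in\M(S,F,\Omega,\kappa)$, let $e\in\real^N$, and put $v=x*h+e$. With probability at least $0.9$, the decoder maps $\Phi v$ to a vector $\widehat z$ with
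\begin{equation}
\|v-\widehat z\|_1\le(1+\eps)\|e\|_1+\eps\|x\|_1\|h\|_1+\chi_\eps .
\label{eq:main}
\end{equation}
\end{THEO}

The proof is in Appendix~\ref{app:main}. The triangle inequality now gives the result announced in the introduction.
\begin{COROLLARY}
\label{cor:main}
Every cancellation-free pulse stream, and in particular every nonnegative one, is recovered with the error bound (\ref{eq:intro}) with probability at least $0.9$. For fixed $\eps$ the time is $N^{O(\log^2N)}$ for an arbitrary $F$-sparse impulse response. It is $N^{O(1)}$ for a pulse of length $F$ with bounded peak-to-average ratio.
\end{COROLLARY}

Since $e$ is arbitrary, it may include model mismatch, such as variation in shape from one pulse to the next. Since $\Omega$ is arbitrary, the results also apply to images, after padding the rows with zeros and concatenating them.

\subsection{Exact recovery}

When the spikes are in general position, two spikes suffice to cut out a pulse. Transport can then be done by exact matching, and repeated on the residual until no error is left.
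\begin{THEO}
\label{thm:exact}
There is a random matrix $\Phi$ with $(S+F)\poly(\log N)$ rows, and a decoder that runs in time $N^{O(1)}$, with the following property. Let $x$ and $h$ have exactly $S$ and $F$ nonzero entries, with the spikes in general position. With probability at least $0.9$, the decoder maps $\Phi(x*h)$ to $x*h$.
\end{THEO}

Appendix~\ref{app:exact} describes the decoder and proves the theorem. The signs and magnitudes of the amplitudes are unrestricted. The taps of $h$ may be scattered, contiguous or arithmetically structured, and $h$ may be nearly invariant under many shifts.

\subsection{Optimality of the number of measurements}

Both theorems are optimal up to the polylogarithmic factor, for small fixed $\eps$. Take $h$ to be a unit impulse and $x$ to be standard Gaussian on $S$ known coordinates. Given $M\le S/2$ linear measurements, $x$ is Gaussian with covariance an orthogonal projection $\Pi$ of trace at least $S/2$. By Anderson's inequality, the $\ell_1$ error of any decoder stochastically dominates $\|\Pi x\|_1$. This has standard deviation $O(\sqrt S)$ and mean $\sqrt{2/\pi}\sum_i\Pi_{ii}^{1/2}\ge\frac12\mathbb{E}\|x\|_1$. So $\Omega(S)$ measurements are necessary, and by symmetry so are $\Omega(F)$.

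\section{Discussion and Conclusions}
\label{sec:conc}

We have shown that general pulse streams can be decoded from nearly $S+F$ measurements without an exponential search. To our knowledge, this is the first such guarantee for arbitrary unknown supports. It is also, to our knowledge, the first robust polynomial-time guarantee at this rate for unknown short pulses that overlap in an arbitrary pattern.

The results have several limits. The matrix is designed, rather than i.i.d.\ as in~\cite{hb}. The error is measured in $\ell_1$, and the noise enters before measurement. We recover the stream and not its factors, which need not be unique. Under heavy cancellation, $\|x\|_1\|h\|_1$ can be much larger than $\|z\|_1$, and (\ref{eq:main}) is correspondingly weaker. The polynomials in $\log N$ and $1/\eps$ have high degree, so the algorithms are not practical as they stand, and we report no experiments. We do not know whether polynomial time is possible for all $\kappa$, or whether the term $\chi_\eps$ can be removed.

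Our work is related to several lines of research on bilinear recovery. Walk and Jung~\cite{wj} studied embeddings of sparse convolutions. Pulse streams with a known pulse are treated in~\cite{gte,bdf}. Ahmed, Recht and Romberg~\cite{arr} and Chi~\cite{chi} place one or both factors in known subspaces, at least one of them random. Kuo {\em et al.}~\cite{klzw} deconvolve a short pulse from a random spike train at the Nyquist rate. The closest algorithmic result is that of Lee, Li, Junge and Bresler~\cite{lljb}. They reach a near-optimal number of samples for factors that are sparse in independent Gaussian dictionaries, spectrally flat, and each dominated by a few coefficients. For sparse low-rank matrices, Bahmani and Romberg~\cite{br} showed that designed measurements overcome the limits of convex methods found in~\cite{oymak}. Their nested design uses the known row and column structure of a matrix, which a convolution conceals.

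The problem also has an algebraic reading, since $z$ is a product of two sparse polynomials. Black-box factorization~\cite{kt} gives access to the factors of a multivariate polynomial, at a cost polynomial in the degree. In our univariate setting the degree can be of order $N$. Abboud {\em et al.}~\cite{afsw} proved that recognizing a sumset $A+A$ exactly is NP-complete, even when the whole set is given.

Finally, our proofs borrow several ideas. Nearly additive hashing is standard in sparse convolution algorithms~\cite{bfn}, and keeping a few residue classes is multicoset sampling~\cite{fb}. The weights in Lemma~\ref{lem:read} follow precision sampling~\cite{ako}. Cells and labels form a free game, for which subsampling and the enumeration of sparse strategies are known techniques~\cite{akk,lmm,aim}. The reweighting is the multiplicative weights method~\cite{ahk}. Those enumeration algorithms read entire rows of the game matrix, which would cost too many measurements here. Theorem~\ref{thm:samp} replaces that access by a chain of small blocks. It is similar in spirit to the local-to-global decoding of~\cite{dhklt}.

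\appendices

\section{}
\label{app:samp}

This appendix establishes Theorem~\ref{thm:samp}.

{\em Every window is a good sample.} We claim that, with probability $1-\beta$, for all $u$ and all vectors $y$,
\begin{equation}
\big|\,\|Hy\|_{[u]}-\|Hy\|_\star\big|\le\eta\|y\|_1,\qquad
\big|\,\|H^Ty\|_{[u]}-\|H^Ty\|_\star\big|\le\eta\|y\|_1,
\label{eq:unif}
\end{equation}
and moreover
\begin{equation}
\|H^T(\mu^{(0)}-\mu)\|_\infty\le\eta .
\label{eq:restr}
\end{equation}
Let $\|y\|_1=1$. Sample $k_0=O(\eta^{-2}\log 2n)$ signed coordinate vectors with probabilities $|y_\alpha|$. By Hoeffding's inequality, some such sample has an average $y'$ with $\|H(y-y')\|_\infty\le\eta/3$. There are at most $(2n)^{k_0}$ possible vectors $y'$. For fixed $y'$ and $u$, the quantity $\|Hy'\|_{[u]}$ is an average of $R$ independent variables in $[0,1]$ with mean $\|Hy'\|_\star$. It deviates by more than $\eta/3$ with probability at most $2e^{-2R\eta^2/9}$. A union bound over $y'$ and the $Q\le n$ windows proves the first part of (\ref{eq:unif}), and the second is symmetric. Finally, each entry of $H^T\mu^{(0)}$ is an average of $R$ independent variables in $[-1,1]$ whose mean is the same entry of $H^T\mu$. This gives (\ref{eq:restr}).

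{\em Every window has nearly the same image.} The support function of $K_u$ is $\|\cdot\|_{[u]}$. For $p\in K_u$ and any $u'$, the minimax theorem and (\ref{eq:unif}) give
\begin{align}
\min_{p'\in K_{u'}}\|H^T(p-p')\|_\infty
&=\max_{\|y\|_1\le1}\big(\langle p,Hy\rangle-\|Hy\|_{[u']}\big)\nonumber\\
&\le\max_{\|y\|_1\le1}\big(\|Hy\|_{[u]}-\|Hy\|_{[u']}\big)\le2\eta .
\label{eq:haus}
\end{align}
This holds for every $p\in K_u$, however far it has drifted from $\mu$. That is why earlier errors are not amplified.

{\em The errors add.} Suppose $\|y\|_1\le2$, and every label in the support of $y$ forms a visible pair with every column label of $W_u$. Then (\ref{eq:unif}) and the accuracy of $\widehat H$ give
$$
\big|\,\|\widehat H^Ty\|_{[u]}-\|H^Ty\|_\star\big|\le4\eta .
$$
So each vector found in Steps 1 and 2 is within $9\eta$ of optimal for the same problem posed with $\|H^T\cdot\|_\star$ as the objective. Write $\Delta=\|H^T(\widetilde p-\mu^{(0)})\|_\star$. Since $\mu^{(0)}\in K_0$, we get $\|H^T(p_0-\widetilde p)\|_\star\le\Delta+9\eta$. By (\ref{eq:haus}), we get $\|H^T(p_u-p_{u^-})\|_\star\le11\eta$. At most $\ell$ steps lead from $0$ to $u$, so
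$$
\|H^T(p_u-\mu^{(0)})\|_\star\le2\Delta+9\eta+11\ell\eta\qquad\text{for all }u .
$$

In Step 3, apply the triangle inequality and substitute $s=u+s_i$. This yields
$$
\|g-H^T\mu^{(0)}\|_\star\le\frac1Q\sum_u\|\widehat H^Tp_{-u}-H^T\mu^{(0)}\|_{[u]}
\le\max_u\|H^T(p_u-\mu^{(0)})\|_\star+3\eta .
$$
Together with (\ref{eq:restr}), the total error is at most $2\Delta+(11\ell+13)\eta\le2\Delta+24\ell\eta$. Also $\|g\|_\infty\le1$, because $\|p_u\|_1\le1$. The definitions and the argument are symmetric in rows and columns. \hfill$\blacksquare$

\section{}
\label{app:main}

This appendix establishes Theorem~\ref{thm:main}. If $\eps<1/N$ we take $\Phi$ to be the identity, so assume $\eps\ge1/N$. We first analyze Step 2 of Algorithm~\ref{alg:main} under the normalization
\begin{equation}
\|v\|_1\le1,\qquad\|x\|_1\le1,\qquad\|h\|_1=1 .
\label{eq:norm}
\end{equation}
Call an estimate {\em good} if $\|v-\widetilde z\|_1\le\|e\|_1+\chi_\tau+8\tau$. We show that the search meets a good estimate with probability at least $0.96$.

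{\em The true strategies.} Discard the entries of $x$ of magnitude below $1/Q$. Their total mass is at most $S/Q\le\tau$. Split each remaining entry equally among the labels $(a,\sign x_a,j)$ with $1\le j\le\lceil Q|x_a|\rceil$. Each such piece has mass at most $1/Q$ and satisfies
\begin{equation}
j\le2Q|x_a| .
\label{eq:rank}
\end{equation}
There are at most $2Q$ pieces, and the pieces of one entry lie in distinct cells. By (\ref{eq:hash}), a piece shares its cell with at most $4$ others in expectation. Discard all pieces in cells that hold more than $\Lambda$ pieces. The expected mass so discarded is at most $4/\Lambda$, so with probability $0.99$ it is at most $\tau$.

Give each surviving piece its mass divided by $\Lambda$, and fill each cell up to $1/Q$ with the null label. The result is a row strategy $\mu^*$. The signal $x^*=X(\mu^*)$ has $|x^*|\le|x|$ entrywise and $\|x-x^*\|_1\le2\tau$. The same construction for $h$ gives $\nu^*$ and $h^*$. Its labels are admissible because $|h_b|\le\kappa/|\Omega|$. Fix a value of $\lambda$ for which both constructions succeed.

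{\em The test matrix detects error.} We claim that, for any strategies $\mu,\nu$ and their test matrix $H$,
\begin{equation}
\Lambda^2\big(\mu^{*T}H\nu^*-\mu^TH\nu\big)\ge\|v-\widetilde z\|_1-\|e\|_1-\chi_\tau-7\tau .
\label{eq:gap}
\end{equation}
Since $H_{\alpha\alpha'}\le\sigma\sigma'w_{a+b}$, we have $\Lambda^2\mu^TH\nu\le\langle w,\widetilde z\rangle$.

Now consider a piece of $x_a$ and a piece of $h_b$, and let $t=a+b$. By (\ref{eq:rank}), $3\theta\le\tau|x_ah_b|$. If $t\notin E_\tau$, then $|v_t|\ge3\theta$ and the entry of $H$ equals $\sign(x_ah_b)w_t$. If $t\in E_\tau$, the entry is at least $-1$. The discarded pairs have total mass at most $4\tau$. Therefore
$$
\Lambda^2\mu^{*T}H\nu^*\ge\sum_{t\notin E_\tau}w_tz_t-\sum_{t\in E_\tau}m_t-4\tau .
$$
For $t\notin E_\tau$ we use $w_tz_t\ge w_tv_t-|e_t|$. For $t\in E_\tau$ we have $|z_t|\le|v_t|+|e_t|$ and $|v_t|\le\tau m_t$, so
$$
-m_t\ge w_tv_t-|e_t|-(m_t-|z_t|)-2\tau m_t .
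$$
As $\|m\|_1\le1$, summing gives $\Lambda^2\mu^{*T}H\nu^*\ge\langle w,v\rangle-\|e\|_1-\chi_\tau-6\tau$. Finally, $w_t(v_t-\widetilde z_t)\ge|v_t-\widetilde z_t|-\tau|v_t|$ for each $t$. This proves (\ref{eq:gap}).

{\em The test matrix can be read.} Regard (\ref{eq:H}) as a function of $y=v_{a+b}$, with $\widetilde z$ known. It is continuous, and it equals $-1$ for $|y|\le\theta$. For $|y|\ge\theta$, the first term in the minimum varies only where $|\widetilde z_{a+b}|\le(1+\tau)|y|$. There its derivative has magnitude $|\widetilde z_{a+b}|/(\tau y^2)\le2/(\tau\theta)$. The second term has Lipschitz constant $1/\theta$. So the function is $2/(\tau\theta)$-Lipschitz. Substituting the estimates of Lemma~\ref{lem:read} gives every visible entry within $24\zeta/\tau^2=\eta$.

{\em A path of progress.} We construct one path of the search, step by step. The state before step $i$ depends only on the earlier blocks. So the current $\mu$, $\nu$ and $H$ are independent of block $i$. Suppose the current estimate is not good. By (\ref{eq:gap}),
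$$
\langle\mu^*-\mu,H\nu\rangle+\langle\nu^*-\nu,H^T\mu^*\rangle=\mu^{*T}H\nu^*-\mu^TH\nu\ge\tau/\Lambda^2=8\delta .
$$
One of the two terms is at least $4\delta$. In either case we invoke Lemma~\ref{lem:read} and Theorem~\ref{thm:samp} once each, which fails with probability at most $2\beta$.

If the first term is at least $4\delta$, take a row step. Theorem~\ref{thm:samp} gives $\|g-H\nu\|_\star\le24\ell\eta\le\delta$. Hence $\langle\mu^*-\mu,g\rangle\ge2\delta$. Let $\mu^+$ be the updated strategy and let $D$ denote relative entropy. Since $r-r^2\le\ln(1+r)\le r$ for $|r|\le1/2$,
\begin{align*}
D(\mu^*\|\mu^+)-D(\mu^*\|\mu)
&=-\sum_\alpha\mu^*_\alpha\ln(1+\delta g_\alpha)+\frac1Q\sum_s\ln\Big(1+\delta Q\!\!\sum_{\alpha\text{ in cell }s}\!\!\mu_\alpha g_\alpha\Big)\\
&\le-\delta\langle\mu^*-\mu,g\rangle+\delta^2\le-\delta^2 .
\end{align*}

Otherwise take a column step. Let $\widetilde p$ be the empirical distribution of $k$ independent samples from $(\mu^*)^{(0)}$. Each entry of $H^T(\widetilde p-(\mu^*)^{(0)})$ is centered and subgaussian with variance proxy $1/k$. The maximal inequality, concavity and (\ref{eq:ns}) give
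$$
\mathbb{E}\,\big\|H^T\big(\widetilde p-(\mu^*)^{(0)}\big)\big\|_\star\le\frac1Q\sum_s\sqrt{\frac{2\ln(2n_s)}{k}}\le\sqrt{\frac{2\ln(10\kappa)}{k}}\le\frac\delta4 .
$$
Follow the first branch whose $k$ labels attain this bound. Theorem~\ref{thm:samp} then gives $\|g-H^T\mu^*\|_\star\le\delta$. As above, $D(\nu^*\|\nu)$ drops by at least $\delta^2$.

Initially $D(\mu^*\|\mu)\le\ln(2N+1)$ and $D(\nu^*\|\nu)\le\frac1Q\sum_s\ln n_s\le\ln(5\kappa)$. Relative entropy is nonnegative, so the path cannot complete $J_1$ row steps or $J_2$ column steps. It must therefore reach a good estimate. The failure probability is at most $0.02+2\beta(J_1+J_2)=0.04$.

{\em Scaling and selection.} Let each Cauchy sketch fail with probability at most $0.01$. The list is independent of the second sketch, so a union bound over the list applies. Return to the original scale and put $\Gamma=\|x\|_1\|h\|_1$. Since the list contains zero, the selection adds at most $\eps\|v\|_1/2$ to the smallest error.

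If $\Gamma>2\|v\|_1/\eps$, the output has error at most $(1+\eps/2)\|v\|_1\le\eps\Gamma$. Otherwise (\ref{eq:norm}) holds after Step 1, once we move a scalar from $h$ to $x$. In the original scale, the term $8\tau$ becomes $16\tau\gamma/\eps\le\eps\|v\|_1/2$. The output therefore has error at most $\|e\|_1+\chi_\tau+\eps\|v\|_1$. This implies (\ref{eq:main}), because $\chi_\tau\le\chi_\eps$ and $\|v\|_1\le\Gamma+\|e\|_1$.

{\em Resources.} We have $n=N^{O(1)}$. The search visits at most
$$
(J_2+1)(J_1+1)^{J_2+1}n^{kJ_2}=N^{O(\delta^{-4}\log^2(2\kappa))}
$$
states, at polynomial cost each. The logarithm of this number is $\poly(\log N/\eps)$, and hence so is the size of the second Cauchy sketch. The quantities $J_1$, $J_2$, $R$, $\ell$, $1/\zeta$ and $1/\beta$ are also $\poly(\log N/\eps)$, and $Q\le2(S+F)/\tau$. Lemma~\ref{lem:read} now gives the bound on $M$. \hfill$\blacksquare$

\section{}
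\label{app:exact}

This appendix establishes Theorem~\ref{thm:exact}. Its parameters are separate from those used above. Extend all vectors by zero to $\Z$ and put $L=\log_2N$. After moving a shift and a scalar from $x$ to $h$, we may assume that $\min A=0$ and $x_0=1$. Then $A,B\subseteq[0,N)$. Write $Z_a=a+B$ for $a\in A$, and $Z=\bigcup_aZ_a$. Definition~\ref{def:gen} implies:
\begin{itemize}
\item[(G1)] The sets $Z_a$ are disjoint, and any translate of $B$ meets at most one of them.
\item[(G2)] If $d\in B-B$, then $Z\cap(Z-d)=A+B_d$, where $B_d=B\cap(B-d)$.
\item[(G3)] If $d\in Z_{a'}-Z_a$ with $a\ne a'$, then $Z\cap(Z-d)=Z_a\cap(Z_{a'}-d)$.
\end{itemize}
In particular $\supp z=Z$, and $h$ is the restriction of $z$ to $Z_0$.

For each of the sets $U$ specified below, $\Phi$ contains a Prony sketch of $z|_U$ for sparsity $k=(S+F)L^{O(1)}$. These sets are drawn in advance. A decoder that holds $z'$ with $\|(z-z')|_U\|_0\le k$ can therefore {\em read} $z$ on $U$.

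The decoder works in stages $D=F,F/100,F/100^2,\dots$, with fresh randomness in each. At the start of a stage it holds $h'$ and $z'$, truncated to $[0,N)$, with
\begin{equation}
\|h-h'\|_0\le D,\qquad\|z-z'\|_0\le9SD .
\label{eq:inv}
\end{equation}
Initially $h'=z'=0$. Let $P=\min(S,D)$ and $V=CL^2$, for a large constant $C$. If $P<4V$, then $9SD\le36V(S+F)$, and we read all of $z$ using $U=[0,N)$. Otherwise we establish (\ref{eq:inv}) for $D/100$ as follows. We call an event {\em likely} if its probability is at least $1-1/(1000L)$. There are at most $L$ stages, each using fewer than $100$ such events.

{\em Step 1: Hashing.} Let $q$ be a uniformly random prime in $[P,2P]$. Two distinct integers in $[0,2N]$ are congruent modulo $q$ with probability $O(L/P)$. Fix $Y\subseteq[0,N)$ and $D'\ge\max(|Y|,P)$. Two applications of Markov's inequality show that it is likely that all but $|Y|/200$ points of $Y$ lie in residue classes holding at most $VD'/q$ points of $Y$. Apply this to $A$, to $B$ and to $T=\supp(h-h')$, with $D'=S$, $F$ and $D$. Then $A$ and $B$ each meet at least $q/(2V)$ classes. Also, at most $D/200$ points of $T$ lie in {\em crowded} classes, meaning those with more than $VD/q$ points of $T$.

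Put $\ell=\lceil\log_2q\rceil$, $\eta=1/(800V(\ell+2))$ and $R=\lceil CL/\eta^2\rceil$. Draw $s_1,\dots,s_R$ uniformly from $\Z_q$, and let $\Sigma=\{0,s_1,\dots,s_R\}$. The window $W_u$ is now the set of integers with residue in $u+\Sigma$. It is likely that every window contains two spikes. To see this, split the classes met by $A$ into two sets of density at least $1/(6V)$, and take a union bound over $u$.

Let $U$ consist of the integers with residue in $\Sigma+\Sigma+\{0,1,2,4,\dots,2^{\ell-1}\}$. Apart from zero and the powers of two, each integer in $[0,N)$ lies in $U$ with probability $O(R^2L^2/P)$. Since $SD/P\le S+F$, it is likely by (\ref{eq:inv}) that we can read $z$ on $U$.

{\em Step 2: Improving the pulse.} For $|t|,|t'|\le2N$, define
$$
f_{t,t'}(b)=z_{t+b}\,\mathbf 1[z_{t'+b}\ne0],\qquad b\in\Z .
$$
A {\em fragment} is a scalar multiple $cf_{t,t'}$. It is {\em based in} $W_u$ if it can be so written with $t,t'\in W_u$. By (G3), $h=f_{0,a}$ for every $a\in A\setminus\{0\}$, so $h$ is a fragment.

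Let $\dist(f,f')$ be the fraction of residue classes on which $f$ and $f'$ are not identical. Over all pairs of fragments, the set $\{b:f(b)\ne f'(b)\}$ takes only $N^{O(1)}$ values. Indeed, once the four shifts are fixed, at most $N$ ratios of nonzero scalars produce an agreement at a nonzero value. By Hoeffding's inequality, the following is likely. For all fragments $f,f'$ and all $u$, the fraction of indices $i$ such that $f$ and $f'$ differ on the class $u+s_i$ is within $\eta$ of $\dist(f,f')$.

We claim that {\em a fragment $f=cf_{t,t'}$ with $\dist(f,h)<1/(4V)$ is based in every window.} Since $B$ meets at least $q/(2V)$ classes, $f$ is nonzero at some point of $B$. Put $d=t'-t$, so that $d\in Z-Z$.

Suppose that $d\in B-B$, and let $B_d$ meet $r$ classes. By (G2), $\supp f$ consists of $S\ge2$ translates of $B_d$. By (G1), at most one of them meets $B$. A translate that misses $B$ shows that $q\dist(f,h)\ge r$. On the other hand, $f$ is nonzero on $B$ in at most $r$ classes, so $q\dist(f,h)\ge q/(2V)-r$. Adding the two bounds contradicts the hypothesis.

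So (G3) applies, and for some $a\ne a'$,
$$
f(b)=c\,x_a\,h_{t-a+b}\,\mathbf 1[t'-a'+b\in B] .
$$
Here $t-a$ and $t'-a'$ lie in $B-B$, because $f$ is nonzero somewhere on $B$. Every translate of $W_u$ is a window and so contains two spikes. We can thus choose distinct $a_1,a_1'\in A$ such that $t_1=t-a+a_1$ and $t_1'=t'-a'+a_1'$ lie in $W_u$. Then $|t_1|,|t_1'|\le2N$ and $t_1'-t_1\in Z_{a_1'}-Z_{a_1}$. By (G3), $f=(cx_a/x_{a_1})f_{t_1,t_1'}$. This proves the claim.

Assume for now that $h$ is known on $W_0$; Step 4 will justify this. Find a fragment $f_0$, based in $W_0$, that equals $h$ on $W_0$. For $u=1,\dots,q-1$, find a fragment $f_u$, based in $W_u$, that equals $f_{u^-}$ on $W_{-u^-}$. Each search tries $O(N^2)$ pairs of shifts and uses $z$ only on $U$. Each match adds at most $\eta$ to the distance from $h$. By induction and the claim, every search succeeds and
$$
\dist(f_u,h)\le(\ell+1)\eta<1/(4V) .
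$$

On each class $s$ we can evaluate the $R$ fragments $f_{s_i-s}$. Their restrictions to that class differ from $h$ for at most a fraction $(\ell+2)\eta$ of the pairs $(s,i)$. So the most frequent restriction equals that of $h$ on all but $2(\ell+2)\eta q$ classes. On each class, adopt this restriction if it differs from $h'$ in at most $VD/q$ places, and otherwise keep $h'$. Call the result $h''$, truncated to $[0,N)$.

An uncrowded class with a correct vote now has no errors. A wrong vote adds at most $VD/q$ errors to its class. Hence
$$
\|h-h''\|_0\le\frac D{200}+2(\ell+2)\eta q\cdot\frac{2VD}q=\frac D{100}=:D_1 .
$$

{\em Step 3: Locating the spikes.} Let $U'$ contain each integer of $(-N,2N)$ independently with probability $p=C'L/D_1$, where $C'$ is a large constant. We have $p\le1$ if $C$ is large compared with $C'$. By (\ref{eq:inv}), it is likely that we can read $z$ on $U'$. Put $B''=\supp h''$. For $|t|<N$ and $c\ne0$, let
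$$
G_{t,c}=\{t+b:\ b\in B'',\ z_{t+b}\ne c\,h''_b\}.
$$
{\em Accept} the pair $(t,c)$ if $|G_{t,c}\cap U'|\le2pD_1$.

There are $N^{O(1)}$ distinct sets $G_{t,c}$. By Chernoff's bound, it is likely that every pair with $|G_{t,c}|\le D_1$ is accepted and every pair with $|G_{t,c}|>3D_1$ is rejected. In particular, all true pairs $(a,x_a)$ are accepted. A generic $c$ is rejected, since $|B''|\ge F-D_1>3D_1$. So an accepted $c$ equals $z_{t+b}/h''_b$ at some sampled point, and we can list the accepted pairs in polynomial time.

For an accepted pair, $z_{t+b}=c\,h''_b\ne0$ holds for at least $F-4D_1$ points $b\in B$. By (G1), all these points $t+b$ lie in one set $Z_a$. We say that the pair {\em belongs to} $a$. Since $|B''|\le F+D_1$, the vector $c\,h''_{\cdot-t}$ differs from the pulse $x_ah_{\cdot-a}$ in at most $9D_1$ places.

If two accepted pairs belong to the same spike, their sets $t+B''$ share at least $F-8D_1$ points. Otherwise they share at most $10D_1$. As $D_1\le F/100$, we can group the accepted pairs by spike. Adding one vector $c\,h''_{\cdot-t}$ from each group gives $z''$ with $\|z-z''\|_0\le9SD_1$. This is (\ref{eq:inv}) for the next stage.

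{\em Step 4: The first window.} It remains to supply $h$ on $W_0$. In any stage after the first, use the pairs accepted in the previous stage. The group of the spike $0$ is the one that contains $(0,1)$. If $(t,c)$ belongs to a spike $a\ne0$, then $t\in Z_a-Z_0$. So by (G3), $f_{0,t}$ is a restriction of $h$, and it equals $h$ when $t=a$. The window $W_0$ contains $0$ and a nonzero spike. We therefore obtain $h$ on $W_0$ by merging the nonzero values of $f_{0,t}$ on $W_0$, over all accepted $t\in W_0$ outside the group of $0$.

In the first stage, try $f_{0,t}$ for every $t\in W_0\cap[0,N)$. Run the whole procedure for each choice, and abandon a run if any step fails. The run for the smallest nonzero spike in $W_0$ returns $z$ with probability at least $0.9$. One further Gaussian measurement, independent of all the runs, rejects every wrong output almost surely.

There are $O(L)$ Prony sketches and at most $N$ runs, each of polynomial length. \hfill$\blacksquare$

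\begin{thebibliography}{99}
\bibitem{donoho} D.~Donoho, ``Compressed sensing,'' {\em IEEE Trans. Inform. Theory}, 2006.
\bibitem{crt} E.~Cand\`es, J.~Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' {\em Comm. Pure Appl. Math.}, 2006.
\bibitem{hb} C.~Hegde and R.~Baraniuk, ``Sampling and recovery of pulse streams,'' arXiv:1004.3273, 2010.
\bibitem{ccf} M.~Charikar, K.~Chen, and M.~Farach-Colton, ``Finding frequent items in data streams,'' in {\em Proc. ICALP}, 2002.
\bibitem{cm} G.~Cormode and S.~Muthukrishnan, ``An improved data stream summary: The count-min sketch and its applications,'' {\em J. Algorithms}, 2005.
\bibitem{indyk} P.~Indyk, ``Stable distributions, pseudorandom generators, embeddings, and data stream computation,'' {\em J. ACM}, 2006.
\bibitem{bt} M.~Ben-Or and P.~Tiwari, ``A deterministic algorithm for sparse multivariate polynomial interpolation,'' in {\em Proc. STOC}, 1988.
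\bibitem{wj} P.~Walk and P.~Jung, ``Compressed sensing on the image of bilinear maps,'' in {\em Proc. ISIT}, 2012.
\bibitem{gte} K.~Gedalyahu, R.~Tur, and Y.~Eldar, ``Multichannel sampling of pulse streams at the rate of innovation,'' arXiv:1004.5070, 2010.
\bibitem{bdf} T.~Bendory, S.~Dekel, and A.~Feuer, ``Robust recovery of stream of pulses using convex optimization,'' arXiv:1412.3262, 2014.
\bibitem{arr} A.~Ahmed, B.~Recht, and J.~Romberg, ``Blind deconvolution using convex programming,'' {\em IEEE Trans. Inform. Theory}, 2014.
\bibitem{chi} Y.~Chi, ``Guaranteed blind sparse spikes deconvolution via lifting and convex optimization,'' arXiv:1506.02751, 2015.
\bibitem{klzw} H.-W.~Kuo, Y.~Lau, Y.~Zhang, and J.~Wright, ``Geometry and symmetry in short-and-sparse deconvolution,'' in {\em Proc. ICML}, 2019.
\bibitem{lljb} K.~Lee, Y.~Li, M.~Junge, and Y.~Bresler, ``Blind recovery of sparse signals from subsampled convolution,'' arXiv:1511.06149, 2015.
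\bibitem{br} S.~Bahmani and J.~Romberg, ``Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements,'' arXiv:1506.08159, 2015.
\bibitem{oymak} S.~Oymak, A.~Jalali, M.~Fazel, Y.~Eldar, and B.~Hassibi, ``Simultaneously structured models with application to sparse and low-rank matrices,'' {\em IEEE Trans. Inform. Theory}, 2015.
\bibitem{kt} E.~Kaltofen and B.~Trager, ``Computing with polynomials given by black boxes for their evaluations,'' {\em J. Symbolic Comput.}, 1990.
\bibitem{afsw} A.~Abboud, N.~Fischer, R.~Safier, and N.~Wallheimer, ``Recognizing sumsets is NP-complete,'' arXiv:2410.18661, 2024.
\bibitem{bfn} K.~Bringmann, N.~Fischer, and V.~Nakos, ``Sparse nonnegative convolution is equivalent to dense nonnegative convolution,'' arXiv:2105.05984, 2021.
\bibitem{fb} P.~Feng and Y.~Bresler, ``Spectrum-blind minimum-rate sampling and reconstruction of multiband signals,'' in {\em Proc. ICASSP}, 1996.
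\bibitem{ako} A.~Andoni, R.~Krauthgamer, and K.~Onak, ``Streaming algorithms via precision sampling,'' in {\em Proc. FOCS}, 2011.
\bibitem{akk} S.~Arora, D.~Karger, and M.~Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' in {\em Proc. STOC}, 1995.
\bibitem{lmm} R.~Lipton, E.~Markakis, and A.~Mehta, ``Playing large games using simple strategies,'' in {\em Proc. ACM EC}, 2003.
\bibitem{aim} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz, ``AM with multiple Merlins,'' in {\em Proc. CCC}, 2014.
\bibitem{ahk} S.~Arora, E.~Hazan, and S.~Kale, ``The multiplicative weights update method: A meta-algorithm and applications,'' {\em Theory of Computing}, 2012.
\bibitem{dhklt} I.~Dinur, P.~Harsha, T.~Kaufman, I.~Livni Navon, and A.~Ta-Shma, ``List decoding with double samplers,'' in {\em Proc. SODA}, 2019.
\end{thebibliography}

\end{document}
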